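\documentclass[11pt]{article}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage[margin=1.1in]{geometry}
\newcommand{\CC}{{\mathbb{C}}}
\newcommand{\ZZ}{{\mathbb{Z}}}
\newcommand{\ii}{{\mathrm{i}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}{\noindent{\bf Proof}. }
\newcommand{\eop}{\hfill$\square$\medskip}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{On the element-wise backward stability of\\ a subset of the roots of a polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which roots of a polynomial of degree $n$ remain, after rounding, exact roots of a single polynomial with element-wise nearby coefficients. We prove that the positive roots always do: real relative errors of size at most $u<1$ in all of them are explained by relative changes of at most $(1+u)^{n-k}-1$ in the coefficient of $x^k$, and this is optimal. For $m$ nonzero complex roots, the worst amplification of errors over all polynomials having these roots equals, within a factor $4m(n-m+1)^2$, the inverse of their relative distance to the zeros of a finite family of Schur polynomials. It is bounded on every sector of opening less than $2\pi/(n-m+2)$. For $m$ roots in such a sector, the element-wise, mixed and tropical notions of stability agree up to constants depending on $n$ and the opening. For $m\ge2$ and complex coefficients this angle cannot be increased, whatever method is used.
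\end{abstract}

\section{Introduction}

Our subject is the effect of rounding some of the roots of a polynomial
\begin{equation}\label{p} p(x):=a_0+a_1x+\dots+a_nx^n \end{equation}
with real or complex coefficients. For a list $X=(x_1,\dots,x_m)$ with $1\le m\le n$ and repetitions allowed, put $q_X(x):=\prod_j(x-x_j)$. We say that $p$ {\em has the roots} $X$ if $q_X$ divides $p$. The element-wise backward error $\eta(\hat X,p)$ of a list of approximations is the least $\Delta\ge0$ for which there is a polynomial $\hat p$ with
\begin{center}
$\hat p(x)=\hat a_0+\dots+\hat a_nx^n$ having the roots $\hat X$, \\ \medskip
$|\hat a_k-a_k|\le\Delta|a_k|,\quad k=0,\dots,n.$
\end{center}
With $u$ the unit round-off, the list has {\bf Element-wise Backward Stability (EBS)} if $\eta={\cal O}(u)$. The choice $\hat p=0$ gives $\eta\le1$, so $\eta=1$ means total failure. If $\eta<1$, rescaling $\hat p$ restores the leading coefficient at the price of replacing $\eta$ by $2\eta/(1-\eta)$.

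Mastronardi and Van Dooren \cite{MVD} proved that for $m=n=2$ no method can guarantee EBS: there are quadratics for which no pair of floating point numbers has it. They showed that one can reach {\bf Element-wise Mixed Stability (EMS)} instead, which asks for a list $\tilde X$ with
\begin{center}
$\eta(\tilde X,p)={\cal O}(u),\qquad \dist(\tilde X,\hat X):=\max_j|\hat x_j-\tilde x_j|/|\tilde x_j|={\cal O}(u).$
\end{center}
Tisseur and Van Barel \cite{TVB} relaxed EBS in another way, now called {\bf Tropical Backward Stability (TBS)}. With $T_p(\rho):=\max_k|a_k|\rho^k$, it asks for a polynomial $\hat p$ having the roots $\hat X$ such that
\begin{center}
$T_{p-\hat p}(\rho)\le\Delta\,T_p(\rho)$ for all $\rho>0,\qquad \Delta={\cal O}(u).$
\end{center}
They gave a root finder which is TBS under an assumption on the QZ algorithm. Telen, Timme and Van Barel \cite{TTVB} related EMS and TBS. To pass from TBS to EMS in general degree they assume, among other things, that two terms of $p$ dominate all others at each root.

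These papers keep all $n$ roots and weaken the measure. We keep the measure and ask {\em which roots can share one nearby polynomial}. The question is suggested by the counterexample of \cite{MVD}, whose two roots have opposite signs. Two extreme cases are well known. A single rounded root always has EBS, by the formula $\eta=|p(\hat x)|/\sum_k|a_k||\hat x|^k$ (see \cite[Section 2]{TVB}). So does the complete list when all $n$ roots are positive, because Vi\`ete's formulas then involve no cancellation. In between, $\eta$ can be computed a posteriori from a minimum norm problem, as in \cite{Stetter}, but we know of no earlier a priori bound.

We start with real roots, where the result is sharpest. The rounded positive roots of {\em any} polynomial have EBS together, however ill-conditioned they are and wherever the other roots lie (Theorem~\ref{ray}). For an arbitrary list of nonzero complex roots we then determine the worst-case backward error up to a polynomial factor (Theorem~\ref{cond}), and deduce EBS for $m$ rounded roots in a sector of fixed opening smaller than
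\begin{equation}\label{Theta} \Theta:=\frac{2\pi}{n-m+2} \end{equation}
(Theorem~\ref{sector}). Next we show that in such a sector each of EMS and TBS implies EBS, with no assumption on dominant terms or multiplicities, although our constant for TBS is very large (Theorem~\ref{trop}). For $m\ge2$ and complex coefficients, no method achieves EBS in a sector wider than $\Theta$ (Theorem~\ref{nogo}). A small example closes the paper. Floating point numbers are taken to have an unbounded exponent range.

\section{Real roots}

All polynomials have degree at most $n$, and we write
$$\ell:=n-m+1,\qquad N:=m\ell.$$
We first treat polynomials with $m+1$ terms, which are determined up to a factor by $m$ positive roots, and then reduce the general case to this one.

\subsection{Polynomials with few terms}

Let $X\in\CC^m$ and $B=\{b_1<\dots<b_m\}\subseteq\{0,\dots,n\}$. Let $D_B(X)$ be the determinant whose columns are the coefficient vectors of the remainders of $x^{b_1},\dots,x^{b_m}$ modulo $q_X$. For distinct $x_j$, multiplication by the Vandermonde matrix gives
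$$D_B(X)=\det[x_j^{b_i}]\,/\det[x_j^{i-1}],$$
so $D_B$ is a Schur polynomial. It is symmetric and homogeneous of degree $\sum_i(b_i-i+1)\le N$. It is the sum of one monomial for each Young tableau of a given shape with entries in $\{1,\dots,m\}$, hence of at most $m^N$ monomials. For $0<\rho_1\le\dots\le\rho_m$ the largest of these is $\prod_i\rho_i^{b_i-i+1}$ (see \cite[Section 2 and Proposition 3.1]{KT}), so
\begin{equation}\label{lead}
\prod_i\rho_i^{b_i-i+1}\le D_B(\rho_1,\dots,\rho_m)\le m^N\prod_i\rho_i^{b_i-i+1}.
\end{equation}
The definition and Cramer's rule give two facts, valid for all $X\in\CC^m$.
\begin{enumerate}
\item[(F1)] $D_B(X)=0$ if and only if some nonzero polynomial with exponents in $B$ has the roots $X$.
\item[(F2)] For $K=\{k_0<\dots<k_m\}\subseteq\{0,\dots,n\}$, the polynomial
$$f_{K,X}(x):=\sum_{i=0}^m(-1)^{m-i}D_{K\setminus\{k_i\}}(X)\,x^{k_i}$$
has the roots $X$. If it is nonzero, every polynomial with exponents in $K$ and roots $X$ is a scalar multiple of it.
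\end{enumerate}

Now let all $x_j$ be positive. Then all $D_B(X)$ are positive, and the monic multiple of $f_{K,X}$ is
$$g_{K,X}(x)=\sum_{i=0}^m(-1)^{m-i}c_i(X)x^{k_i},\qquad c_i:=\frac{D_{K\setminus\{k_i\}}}{D_{K\setminus\{k_m\}}}>0.$$
The monotonicity in the next lemma is a case of a result of Khare and Tao \cite[Proposition 1.11]{KT}. We include a short proof by Descartes' rule of signs.

\begin{lemma}\label{mono}
On positive lists, $c_i$ is homogeneous of degree $k_m-k_i$ and nondecreasing in each $x_j$.
\end{lemma}
\pf The degree follows from that of $D_B$. Let $X'$ arise from $X$ by increasing $x_j$ to $x_j'>x_j$, and put $r_h:=c_h(X')/c_h(X)$, so that $r_m=1$. Suppose that $r_i<1$, and choose $\lambda\in(r_i,1)$ different from every $r_h$. The polynomial $F:=g_{K,X'}-\lambda g_{K,X}$ has the $m+1$ nonzero coefficients $(-1)^{m-h}c_h(X)(r_h-\lambda)$. The leading one is positive. Since $r_h-\lambda$ does not have constant sign, there are at most $m-1$ sign changes.

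Let $w:=\prod_{h\ne j}(x-x_h)$ and write $g_{K,X'}=w\cdot(x-x_j')\,s$. By Descartes' rule the monic polynomial $s$ has no positive root, so $s(x_j)>0$. As $g_{K,X}/w$ vanishes at $x_j$, the polynomial $F/w$ takes there the value $(x_j-x_j')s(x_j)<0$. It is positive for large $x$, so it has a positive root. Thus $F$ has at least $m$ positive roots, counted with multiplicity, which contradicts Descartes' rule.
\eop

\subsection{Preliminary splitting}

We next write $p$ as a sum of such polynomials, with no cancellation between the summands. This is an instance of the conformal decomposition into elementary vectors \cite{Rock}.

\begin{lemma}\label{split}
A real polynomial $p$ having the positive roots $X$ is a finite sum $\sum_\nu t_\nu\,g_{K_\nu,X}$, with $t_\nu$ real, in which the coefficient of $x^k$ in each summand is zero or has the same sign as $a_k$.
\end{lemma}
\pf We use induction on the number of terms, the case $p=0$ being trivial. If $p\ne0$, Descartes' rule provides a set $K$ of $m+1$ exponents at which the coefficients of $p$ are nonzero and alternate in sign. Put
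$$t:=\mathrm{sign}(a_{k_m})\min_i|a_{k_i}|/c_i(X).$$
Every nonzero coefficient of $t\,g_{K,X}$ or of $p-t\,g_{K,X}$ has the sign of the corresponding coefficient of $p$. The second polynomial has the roots $X$ and fewer terms than $p$.
\eop

\subsection{Perturbing the roots}

Let $\hat x_j=x_j(1+\delta_j)$ with real $|\delta_j|\le\delta<1$. For real $p$ take the splitting of Lemma~\ref{split} and define
$$\hat p:=\sum_\nu t_\nu\,g_{K_\nu,\hat X},$$
which has the roots $\hat X$. Since $(1-\delta)X\le\hat X\le(1+\delta)X$ entry by entry, Lemma~\ref{mono} gives
$$(1-\delta)^{k_m-k_i}\le c_i(\hat X)/c_i(X)\le(1+\delta)^{k_m-k_i}.$$
Each contribution to $a_k$ is therefore multiplied by a factor between $(1-\delta)^{n-k}$ and $(1+\delta)^{n-k}$. The contributions have a common sign, so the same is true of their sum. Note also that $1-(1-\delta)^{n-k}\le(1+\delta)^{n-k}-1$.

If $p$ is complex, the polynomials formed by the real and by the imaginary parts of its coefficients both have the roots $X$, and we treat them separately. Roots on another half-line are made positive by a rotation of the variable, which does not affect relative errors. We have proved the following.

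\begin{theorem}\label{ray}
Let the real or complex polynomial $p$ have the roots $X$, all on one open half-line from the origin. Let $\hat x_j=x_j(1+\delta_j)$ with $\delta_j$ real and $|\delta_j|\le\delta<1$. Then there is a polynomial $\hat p$ having the roots $\hat X$, real if $p$ and $X$ are real, such that
$$|\hat a_k-a_k|\le\big((1+\delta)^{n-k}-1\big)\,|a_k|,\qquad k=0,\dots,n.$$
\end{theorem}

The leading coefficient is not perturbed, and under this normalization the bound is optimal for every $n$, $m$ and $k$. Indeed, take $X$ positive, $p=g_{K,X}$ with $k,n\in K$, and $\hat X=(1+\delta)X$. Then (F2) forces $\hat p=g_{K,\hat X}$, and equality holds.

In particular, {\em two} polynomials account for all the correctly rounded nonzero real roots of any $p$, one for each sign, with relative errors at most $nu+{\cal O}(u^2)$. By \cite{MVD}, one polynomial is not always enough.

\section{Complex roots}

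Let now $X$ be any list of nonzero complex numbers. We want to estimate the worst amplification of errors,
$$C(X):=\sup\left\{\frac{\eta(\hat X,p)}{\dist(X,\hat X)}\;:\;p\text{ has the roots }X,\ \ \hat X\in\CC^m\setminus\{X\}\right\},$$
in terms of
$$d(X):=\min\{\dist(X,Y)\;:\;Y\in\CC^m,\ D_B(Y)=0\text{ for some }B\}.$$
Since $D_{\{1,\dots,m\}}(Y)=y_1\cdots y_m$, we have $0\le d(X)\le1$.

\medskip\noindent{\bf Splitting the polynomial}\\
Signs are no longer available, and we use the familiar device of a basis of maximal volume \cite{Knuth}. We write $B-b+k$ for the set $B$ with $b$ replaced by $k$.

\begin{lemma}\label{maxvol}
Let $d(X)>0$ and let $p\ne0$ have the roots $X$. There is a set $B$ of $m$ exponents such that $p=\sum_{k\notin B}g_k$, where $g_k$ is the polynomial with exponents in $B\cup\{k\}$, roots $X$ and coefficient $a_k$ at $x^k$, and such that for $b\in B$ the coefficient of $x^b$ in $g_k$ has modulus at most $|a_b|$. The sum has $\ell$ terms.
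\end{lemma}
\pf Choose $B$ to maximize $|D_B(X)|\prod_{b\in B}|a_b|$. The maximum is positive, since no $D_B(X)$ vanishes and hence $p$ has more than $m$ terms by (F1). By (F2),
\begin{equation}\label{gk}
g_k(x)=a_k\Big(x^k+\sum_{b\in B}\pm\frac{D_{B-b+k}(X)}{D_B(X)}\,x^b\Big),
\end{equation}
with signs independent of $X$. Maximality gives the bound on the coefficients. Finally $p-\sum_kg_k$ has exponents in $B$ and roots $X$, so it is zero by (F1).
\eop

\noindent{\bf Perturbing the roots}\\
Let $d(X)>0$, $\hat X\ne X$ and $t:=\dist(X,\hat X)/d(X)$. For any $B$, the polynomial $z\mapsto D_B(X+z(\hat X-X))$ has degree at most $N$ and no zero in $|z|<1/t$. Factoring it gives
\begin{equation}\label{prod}
\frac{D_B(\hat X)}{D_B(X)}=\prod_{\nu=1}^N(1+\omega_\nu),\qquad|\omega_\nu|\le t.
\end{equation}
Suppose that $Nt\le1/4$. When $X$ is replaced by $\hat X$, each quotient in \eqref{gk} changes by a relative amount of at most
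$$\Big(\frac{1+t}{1-t}\Big)^N-1\le\frac1{(1-2t)^N}-1\le\frac{2Nt}{1-2Nt}\le4Nt.$$
The sum of the $\ell$ modified polynomials has the roots $\hat X$. It agrees with $p$ outside $B$, and by Lemma~\ref{maxvol} its coefficient at $b\in B$ differs from $a_b$ by at most $4N\ell t|a_b|$. Hence $\eta(\hat X,p)\le4N\ell t$. For $Nt>1/4$ this holds as well, because $\eta\le1$.

\medskip\noindent{\bf A lower bound}\\
Suppose first that $d(X)>0$, and let $Y$ attain the minimum defining it. Some $D_B(Y)$ vanishes, whereas $D_{\{0,\dots,m-1\}}=1$. Exchanging one exponent at a time, we find sets $B$ and $B'$ whose union $K$ has $m+1$ elements and for which $D_B(Y)=0\ne D_{B'}(Y)$. The polynomial $p=f_{K,X}$ has $m+1$ nonzero coefficients. By (F2), every polynomial with exponents in $K$ and roots $Y$ lacks one of these terms. Thus $\eta(Y,p)=1$ and $C(X)\ge1/d(X)$.

If $d(X)=0$, then some $D_B(X)$ vanishes, and (F1) gives a nonzero $p$ with exponents in $B$ and roots $X$. There are lists $\hat X$ arbitrarily close to $X$ with $D_B(\hat X)\ne0$, and for these $\eta(\hat X,p)=1$ by (F1). So $C(X)=\infty$.

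Together, these estimates give a relation of the kind studied by Demmel \cite{Demmel} for condition numbers.

\begin{theorem}\label{cond}
For every list $X$ of $m$ nonzero complex numbers, with the convention $1/0=\infty$,
$$\frac1{d(X)}\le C(X)\le\frac{4m(n-m+1)^2}{d(X)}.$$
\end{theorem}

For $m=2$ we have $D_B=(x_1x_2)^{b_1}(x_2^{b_2-b_1}-x_1^{b_2-b_1})/(x_2-x_1)$. Two roots can therefore be rounded together unless their ratio is close to a root of unity of order between $2$ and $n$. The counterexample of \cite{MVD} has a ratio close to $-1$.

\medskip\noindent{\bf Roots in a sector}\\
A sector of opening $\theta$ is the set of nonzero numbers whose argument lies in a given interval of length $\theta$. Versions of Descartes' rule for sectors go back to Obreschkoff \cite{Obr} and Schoenberg \cite{Sch}, and were recently applied to Wronskians by Karp \cite{Karp}. Their method gives the count of zeros in Appendix A, from which we obtain a zero-free region for Schur polynomials.

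\begin{lemma}\label{zerofree}
If $X$ lies in a sector of opening less than $\Theta=2\pi/(\ell+1)$, then $D_B(X)\ne0$ for every $B$.
\end{lemma}
\pf The case $m=1$ is clear. Let $m\ge2$ and suppose that $D_B(X)=0$. By (F1), some $f\ne0$ with exponents in $B$ has at least $m$ zeros in an open sector of opening $\theta<\Theta$. This persists under small changes of the coefficients, so we may assume that all $m$ of them are nonzero. Enlarging the sector slightly, we may also assume that $f$ has no zero on its two open boundary rays.

The $m-1$ gaps $n_i:=b_{i+1}-b_i$ satisfy $\sum_i(n_i-1)\le\ell$, so $n_i\theta<2\pi$. Lemma~\ref{count} bounds the number of zeros in the sector by
$$m-1+\sum_i\max(n_i\theta/\pi-1,\,0).$$
If $r\ge1$ terms of the sum are positive, the corresponding gaps add up to at most $\ell+r$. The sum is then strictly less than
$$\frac{2(\ell+r)}{\ell+1}-r=1-(r-1)\Big(1-\frac2{\ell+1}\Big)\le1.$$
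So in all cases there are fewer than $m$ zeros, a contradiction.
\eop

Let $X$ lie in a sector of opening $\theta<\Theta$, and note that $\Theta\le\pi$. If $\dist(X,Y)<\sin\frac{\Theta-\theta}2$, then each $y_j$ is nonzero and $|\arg(y_j/x_j)|<\frac{\Theta-\theta}2$, so Lemma~\ref{zerofree} applies to $Y$. With Theorem~\ref{cond} this yields the next result.

\begin{theorem}\label{sector}
Let $X$ lie in a sector of opening $\theta<\Theta=2\pi/(n-m+2)$. Then $d(X)\ge\sin\frac{\Theta-\theta}2$, and for every $p$ having the roots $X$ and every $\hat X\in\CC^m$,
$$\eta(\hat X,p)\le\frac{4m(n-m+1)^2}{\sin\frac{\Theta-\theta}2}\,\dist(X,\hat X).$$
\end{theorem}

\section{Comparing the stabilities in a sector}

So far the approximations were close to exact roots of $p$, which is more than most methods deliver. We now assume only that the {\em computed} list $\hat X$ lies in a sector of fixed opening $\theta<\Theta$.

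By the definitions, EBS implies EMS and TBS. Conversely, if $\hat X$ has EMS, the intermediate list $\tilde X$ lies in a sector of opening $\theta+{\cal O}(u)$. For small $u$, Theorem~\ref{sector} applied to the polynomial attaining $\eta(\tilde X,p)$ gives
$$\eta(\hat X,p)\le\eta(\tilde X,p)+\big(1+\eta(\tilde X,p)\big)\,C(\tilde X)\dist(\tilde X,\hat X)={\cal O}(u).$$
The passage from TBS to EBS takes more work, because a tropical perturbation may overwhelm the small coefficients of $p$. We move it onto $m$ coefficients that are large enough to absorb it.

\begin{theorem}\label{trop}
Let $\hat p$ have the roots $\hat X$, a list of nonzero numbers with $d(\hat X)>0$, and let $T_{p-\hat p}(\rho)\le\Delta\,T_p(\rho)$ for all $\rho>0$. Then
$$\eta(\hat X,p)\le(2\ell\kappa)^{m+1}\Delta,\qquad\kappa:=\big(3m/d(\hat X)\big)^N.$$
\end{theorem}
\pf Put $A:=\ell\kappa\ge1$. We may assume that $p\ne0$ and $(A+1)\Delta\le1/2$, since otherwise the bound is trivial. Then $\hat p\ne0$. Order the roots so that $\rho_i:=|\hat x_i|$ is nondecreasing, and put $E_B:=\prod_i\rho_i^{b_i}$.

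The list $R=(\rho_1,\dots,\rho_m)$ satisfies $\dist(\hat X,R)\le2$. From \eqref{prod} and the nonnegativity of the coefficients of $D_B$ we get
$$|D_B(\hat X)|\le D_B(R)\le\big(3/d(\hat X)\big)^N|D_B(\hat X)|.$$
With \eqref{lead} this gives, for any two sets of $m$ exponents,
\begin{equation}\label{ratio}
|D_{B'}(\hat X)/D_B(\hat X)|\le\kappa\,E_{B'}/E_B.
\end{equation}

Consider first a polynomial $g=\sum_{h=0}^m\gamma_hx^{k_h}$ with exponents in $K=\{k_0<\dots<k_m\}$ and roots $\hat X$. Put $w_h:=E_{K\setminus\{k_h\}}$. For $1\le h,i\le m$,
$$\frac{w_h\rho_i^{k_h}}{w_{h-1}\rho_i^{k_{h-1}}}=\Big(\frac{\rho_i}{\rho_h}\Big)^{k_h-k_{h-1}},$$
so $w_h\rho_i^{k_h}$ attains its maximum over $h$ at both $h=i-1$ and $h=i$. By (F2) and \eqref{ratio},
\begin{equation}\label{dom}
T_g(\rho_i)\le\kappa\,|\gamma_h|\rho_i^{k_h}\qquad\text{for }h\in\{i-1,i\}.
\end{equation}

Now split $\hat p=\sum_{k\notin B}g_k$ as in Lemma~\ref{maxvol}. In each set $K=B\cup\{k\}$, the element $b_i$ is $k_{i-1}$ or $k_i$. Summing \eqref{dom} over the $\ell$ polynomials $g_k$ thus gives $T_{\hat p}(\rho_i)\le A|\hat a_{b_i}|\rho_i^{b_i}$. It follows that $T_p(\rho_i)\le A|a_{b_i}|\rho_i^{b_i}+(A+1)\Delta\,T_p(\rho_i)$, whence
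\begin{equation}\label{big}
0<T_p(\rho_i)\le2A\,|a_{b_i}|\rho_i^{b_i},\qquad i=1,\dots,m.
\end{equation}

Write $p-\hat p=\sum_k\epsilon_kx^k$. By (F2), this polynomial is congruent modulo $q_{\hat X}$ to $\sum_i\mu_ix^{b_i}$, where
$$\mu_i=\epsilon_{b_i}+\sum_{k\notin B}\pm\,\epsilon_k\,\frac{D_{B-b_i+k}(\hat X)}{D_B(\hat X)}.$$
Hence $p-\sum_i\mu_ix^{b_i}$ has the roots $\hat X$, and it remains to bound $\mu_i$. By \eqref{big}, $|\epsilon_{b_i}|\le2A\Delta|a_{b_i}|$. For $k\notin B$, pair each coefficient in the product below with the factor of $E_{B-b_i+k}$ that carries its exponent. This gives
$$|\epsilon_k|\Big(\prod_{h\ne i}|a_{b_h}|\Big)E_{B-b_i+k}\le\Delta\prod_{h}T_p(\rho_h)\le\Delta(2A)^m\Big(\prod_h|a_{b_h}|\Big)E_B.$$
By \eqref{ratio}, each term of the sum in $\mu_i$ has modulus at most $\kappa(2A)^m\Delta|a_{b_i}|$. Therefore
$$|\mu_i|\le(\ell+1)\kappa(2A)^m\Delta|a_{b_i}|\le(2A)^{m+1}\Delta|a_{b_i}|.$$
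\eop

In our sector $d(\hat X)\ge\sin\frac{\Theta-\theta}2$, so EBS, EMS and TBS are equivalent there, with constants depending only on $n$ and $\theta$. Any method that is EMS or TBS for the complete list of roots is thus EBS for the roots it returns in such a sector. This applies to the method of \cite{TVB} under the assumption made there. The constant of Theorem~\ref{trop} is crude, and its value lies only in being independent of $p$.

It remains to show that in wider sectors no method can succeed. We use binary floating point numbers with $t$ digits, so that $u=2^{-t}$, and call a complex number representable if its real and imaginary parts are.

\begin{theorem}\label{nogo}
Let $2\le m\le n$ and $\Theta<\theta<2\pi$. There is a constant $c>0$ with the following property. For every sufficiently large $t$, some polynomial $p$ of degree $n$ with representable complex coefficients has $m$ roots in a sector of opening $\theta$, and yet $\eta(\hat X,p)>c$ for {\em every} list $\hat X$ of $m$ representable numbers.
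\end{theorem}
\pf For $B=\{0,\dots,m-2,n\}$, the polynomial $H:=D_B$ is the sum of all monomials of degree $\ell$. Thus $H(x,1,0,\dots,0)=1+x+\dots+x^\ell$ vanishes at $e^{\ii\Theta}$. By continuity of roots, for small $s>0$ there is an $x_1$ near $e^{\ii\Theta}$ with $H(x_1,1,s,\dots,s)=0$. By (F1), some nonzero $p_0$ with exponents in $B$ has $m$ roots in an open sector of opening $\theta$. Its degree is at least $m$, hence equal to $n$.

A small change of the constant term makes all roots of $p_0$ nonzero and keeps $m$ of them in the sector. After a rotation of the variable and of the sector, no root lies on the real or the imaginary axis. We scale $p_0$ to be monic.

There are then an integer $w\ge0$ and a neighborhood $U$ of $p_0$ such that each polynomial in $U$ has at least $m$ roots in the sector, and all its roots have real and imaginary parts of modulus at least $2^{-w}$. Choose $c\in(0,1/4]$ and a neighborhood $U'$ of $p_0$ so that relative changes of size at most $c$ in the coefficients take $U'$ into $U$. Round the coefficients of $p_0$ and put
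$$p(x):=fl(p_0)(x)-\beta x^{m-1},\qquad\beta:=2^{-\ell(w+t)-1}.$$
For large $t$ we have $p\in U'$.

Suppose that a representable list $\hat X$ has $\eta(\hat X,p)\le c$, attained by $\hat p$. Then $\hat p\in U$, so every $\hat x_j$ belongs to $2^{-w-t}\ZZ[\ii]$, and hence $H(\hat X)\in2\beta\,\ZZ[\ii]$. On the other hand, (F2) with $K=\{0,\dots,m-1,n\}$ gives $H(\hat X)=-\hat a_{m-1}/\hat a_n$. The modulus of this quotient lies between $3\beta/5$ and $5\beta/3$, which is impossible for an element of $2\beta\,\ZZ[\ii]$.
\eop

The last step extends the grid argument of \cite{MVD}, where $H=x_1+x_2$. The case $m=2$ shows that in every degree $n\ge2$ there are complex polynomials for which no two computed roots share a nearby polynomial, in contrast with Theorem~\ref{ray}. We make no claim for the limiting opening $\theta=\Theta$.

\section{A numerical example}

The following computation can be checked by hand. The roots of $p(x)=x^3-3x+1$, rounded to three significant decimal digits, are
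$$\hat x_1=1.53,\qquad\hat x_2=0.347,\qquad\hat x_3=-1.88,$$
with relative errors below $\delta=1.37\cdot10^{-3}$. Their sum is $-0.003$ whereas $a_2=0$, so the complete list has $\eta=1$.

The monic cubic with no quadratic term and roots $y,z$ is $x^3-(y^2+yz+z^2)x+yz(y+z)$. For the two positive roots this is
$$\hat p(x)=x^3-2.992219\,x+0.99651807.$$
The relative changes in $a_1$ and $a_0$ are $2.59\cdot10^{-3}$ and $3.48\cdot10^{-3}$, close to the bounds $2.74\cdot10^{-3}$ and $4.12\cdot10^{-3}$ of Theorem~\ref{ray}. For the pair $\hat x_1,\hat x_3$ one obtains $x^3-2.9989\,x+1.00674$. The change in $a_0$ is now $6.74\cdot10^{-3}$, so the bound of Theorem~\ref{ray} fails for this pair of opposite signs. The error is still moderate, in agreement with Theorem~\ref{cond}, since the ratio of the two roots is about $-0.81$ and stays away from the roots of unity of order $2$ and $3$.

\section*{Appendix A}

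The count below combines the argument principle with Descartes' rule in the classical manner of \cite{Obr,Sch}; see also \cite[Section 41]{Marden}. We prove the form that we need.

\begin{lemma}\label{count}
Let $f=\sum_{i=0}^s\gamma_ix^{k_i}$ with nonzero complex $\gamma_i$ and gaps $n_i:=k_i-k_{i-1}>0$. Let $0<\theta<2\pi$ with $n_i\theta\le2\pi$ for all $i$, and let $f$ have no zero on the open rays of arguments $\varphi_1$ and $\varphi_2=\varphi_1+\theta$. Then the number $Z$ of zeros with $\varphi_1<\arg x<\varphi_2$, counted with multiplicity, satisfies
$$Z\le s+\sum_{i=1}^s\max(n_i\theta/\pi-1,\,0).$$
\end{lemma}
\pf For $\varphi\in\{\varphi_1,\varphi_2\}$, let $V(\varphi)$ be the increase of a continuous argument of $f(re^{\ii\varphi})$ as $r$ goes from $0$ to $\infty$. The argument principle gives
$$2\pi Z=(k_s-k_0)\theta+V(\varphi_1)-V(\varphi_2).$$
Let $\|y\|$ be the distance from $y$ to $2\pi\ZZ$, and put $\alpha_i:=\arg(\gamma_i/\gamma_{i-1})$.

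For $\omega\in[0,\pi)$, the real polynomial $r\mapsto\mathrm{Im}\big(e^{-\ii\omega}f(re^{\ii\varphi})\big)$ vanishes whenever the argument equals $\omega$ modulo $\pi$. By the intermediate value theorem, the integral over $\omega$ of its number of positive roots is at least $|V(\varphi)|$. Its coefficients at $r^{k_{i-1}}$ and $r^{k_i}$ have opposite signs exactly when the line through the origin of direction $\omega$ separates $\gamma_{i-1}e^{\ii k_{i-1}\varphi}$ from $\gamma_ie^{\ii k_i\varphi}$. This happens for a set of $\omega$ of measure $\|\alpha_i+n_i\varphi\|$. Apart from finitely many $\omega$, all $s+1$ coefficients are nonzero. Integrating Descartes' rule over $\omega$ therefore gives $|V(\varphi)|\le\sum_i\|\alpha_i+n_i\varphi\|$.

Since $\|y\|=\pi-\|y-\pi\|$, the triangle inequality yields $\|y\|+\|y+\tau\|\le2\pi-\|\tau\|$. Hence
$$2\pi Z\le\sum_{i=1}^s\big(n_i\theta+2\pi-\|n_i\theta\|\big),$$
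and $\tau-\|\tau\|=2\max(\tau-\pi,0)$ for $0\le\tau\le2\pi$.
\eop

\end{document}
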